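\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\rob}{\mathbf{rob}}
\newcommand{\conf}{\mathbf{conf}}
\newcommand{\class}{\mathbf{class}}
\newcommand{\lrob}{\underline{\mathbf{rob}}}
\newcommand{\uconf}{\overline{\mathbf{conf}}}
\newcommand{\tail}{\overline\Phi}

\title{Probably Approximately Global Robustness\\ with Fewer than $1/\eps$ Oracle Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
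We determine how many calls to a local verifier are needed to certify that a classifier is robust outside a set of probability $\eps$.
Sampling-based certificates spend each call on one point and need order $1/\eps$ calls.
A verifier can, however, clear a whole ball of radius $\Delta$.
We show that this can lower the cost by a power of $\eps$, in every dimension, even when each ball has exponentially small probability.
For every log-concave distribution with half of its mass in a ball of radius $R$, in any norm, $O(\eps^{-R/(R+\Delta)})$ calls suffice, and this is optimal over the class.
For product distributions in $\ell_\infty$ we prove an exact duality between sampling and packing, which identifies the optimal exponent for each marginal.
For the uniform distribution on a cube, the exponent is the dimension of a Cantor set.
For Gaussian noise we find the dimension-free cost up to a constant factor.
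Finally, for an arbitrary distribution, the cost is governed by the number of well-separated sets of probability $\eps$.
All our certifiers are non-adaptive, and all our lower bounds hold against adaptive ones.
\end{abstract}

\section{Introduction}

We give procedures that certify the global robustness of a classifier, up to probability $\eps$, from far fewer than $1/\eps$ local checks, and we prove that they are optimal.
Our starting point is the probably approximately global (PAG) certificate of \citet{blohm}.
They call a local robustness oracle on an iid sample and bound the probability of a confident but non-robust prediction, for all confidence thresholds at once.
Their sample size does not depend on the dimension or on the classifier.
It is at least of order $1/\eps$, which rules out the very small failure probabilities that safety-critical applications ask for.

The two established ways to check a network lie at opposite extremes:
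\begin{itemize}
\item \emph{Verification} clears entire regions. Covering a cube in $\R^m$ by smaller cubes takes at least $2^m$ calls.
\item \emph{Sampling} clears single points. Its cost is independent of $m$, but a procedure that only evaluates points needs $\Omega(1/\eps)$ of them.
\end{itemize}
We ask what lies between these extremes.
Suppose that one call clears a ball of radius $\Delta$.
In high dimension, all the balls that we can afford may together have negligible probability, so covering arguments give nothing.
But a certificate does not have to cover anything.
It only has to \emph{touch} the set of counterexamples whenever that set has probability $\eps$.

Table~\ref{tab:results} gives the cost of doing so.
For example, let the inputs be uniform on a cube, and let the verifier handle cubes of half the side length.
Each call then clears a fraction at most $2^{-m}$ of the inputs.
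Still, $\Theta(\eps^{-1/2})$ calls are sufficient in every dimension, and necessary once $m\ge\log_2(1/\eps)$.
No assumption is made on the classifier.
The price is a loss of $2\Delta$ in the precision of the certified radius.

\begin{table}[ht]
\centering
\caption{Optimal number of calls for constant $\delta$, up to constant factors. Here $N(\eps,r)$ is the largest number of $r$-separated sets of probability at least $\eps$, and $\tail(u)=\eps$. The last three rows give the worst case over the dimension.}
\label{tab:results}
\medskip
\small
\begin{tabular}{lll}
\toprule
Distribution & Norm & Calls\\
\midrule
arbitrary & any & between $N(\eps,2\Delta)$ and $N(\eps,r)$, for any $r<\Delta$\\
log-concave, radius $R$ (worst case) & any & $\eps^{-R/(R+\Delta)}$\\
product, atoms of marginals $\ge p$ & $\ell_\infty$ & $\eps^{o(1)}\min_\alpha \eps^{-\alpha}\prod_i Z_i(\alpha)$, see \eqref{eq:Z}\\
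uniform on $[-a,a]^m$ & $\ell_\infty$ & $\eps^{-\alpha}$ with $\alpha=\ln 2/\ln\frac{2}{1-\Delta/a}$\\
$\mathcal N(0,\sigma^2I)$, $\eps\to0$ & $\ell_\infty$ & $1/\tail(u-2\Delta/\sigma)$\\
$\mathcal N(0,\sigma^2I)$, $\eps\to0$ & $\ell_2$ & $1/\tail(u-\Delta/\sigma)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model.
Section~\ref{sec:upper} constructs the certificates, and Section~\ref{sec:lower} proves their optimality.
Section~\ref{sec:numbers} evaluates the bounds and Section~\ref{sec:conclusion} concludes.
The longer proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

Formal methods verify local robustness exactly \citep{katz} or through sound relaxations \citep{xu}.
\citet{athavale} verify confidence-based global robustness for small networks.
Statistical methods bound the probability of a violation instead \citep{baluta,blohm}, and \citet{zargarbashi} study efficient proxy certificates with marginal guarantees.
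For rare violations, \citet{webb} use multilevel splitting, and \citet{mangal} combine abstract interpretation with importance sampling.
\citet{bernard} use a Lipschitz bound to clear boxes, with rates that deteriorate with the dimension.
We are not aware of an earlier result that determines the cost of certification with a verifier of fixed reach.

Concentration of measure has been used to show that adversarial examples are unavoidable \citep{fawzi,mahloujifar,shafahi}: a small set of errors has a large neighborhood.
We use the same phenomenon in the opposite direction.
The measure of a neighborhood is the subject of isoperimetric inequalities.
These are known for Gaussian space \citep{borell75,sudakov} and have been studied for $\ell_\infty$ products by \citet{bollobas}, \citet{bobkov} and \citet{barthe}.
Such inequalities bound the cost of one strategy, namely querying at points drawn from the data distribution.
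For the cube, a polynomial saving can already be deduced from \citet{bollobas}.
A certifier may query anywhere, so we must optimize over a second measure and then rule out adaptive strategies.
This changes the answer, as the Gaussian case shows.

Several of our tools are classical.
The proof of Theorem~\ref{thm:logconcave} is the argument behind Borell's lemma \citep{borell74}; what we add is that it is optimal for certification.
Lemma~\ref{lem:line} is a form of the packing--covering duality for intervals.
Its use for products is analogous to the computation of zero-error capacity by \citet{shannon}, and one of our packings is a parsing tree of \citet{tunstall}.
The number $N(\eps,r)$ inverts the separation distance of \citet{gromov}.
Random rounding to many separated sets also underlies higher-order Cheeger inequalities \citep{lee}.

\section{Preliminaries}\label{sec:prelim}

We first describe what a local verifier reveals, and then define the two quantities that control the number of calls.

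\subsection{Basic Notation}

The input space is $\R^m$ with a norm, and $X$ is drawn from a Borel distribution $\D$.
Throughout, $\Delta>0$ and $0<\eps,\delta<\frac12$.
We write $B(y,\Delta)$ for the closed ball and
\[
A^\Delta=\{y: B(y,\Delta)\cap A\neq\emptyset\}.
\]
Sets are \emph{$r$-separated} if points from different sets are always at distance greater than $r$.
Thus $2\Delta$-separated sets have disjoint $\Delta$-neighborhoods.
The standard Gaussian upper tail is $\tail$.
All sets and oracle outputs are assumed measurable, and measures are completed.

\subsection{Robustness}

A classifier $f$ predicts $\class(x)$ with confidence $\conf(x)$. Its robustness radius is
\[
\rob(x)=\inf\{\|x'-x\|:\class(x')\ne\class(x)\}.
\]
Following \citet{blohm}, the counterexamples to $\rho$-$\kappa$-robustness form the set
\[
A_{\rho,\kappa}=\{x:\rob(x)<\rho,\ \conf(x)\ge\kappa\},
\]
and the task is to certify that $\D(A_{\rho,\kappa})<\eps$.

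Every classifier satisfies
\begin{equation}\label{eq:lip}
\rob(x)\ge\rob(y)-\|x-y\|.
\end{equation}
Indeed, if the right-hand side is positive, then $x$ and $y$ have the same class and the triangle inequality applies.
We assume that a call at $y$ returns two numbers with
\begin{equation}\label{eq:oracle}
\lrob(y)\le\inf_{B(y,\Delta)}\rob,\qquad \uconf(y)\ge\sup_{B(y,\Delta)}\conf.
\end{equation}
By \eqref{eq:lip}, the first is obtained by subtracting $\Delta$ from any certified radius at $y$.
The second is a local output bound, as computed by bound propagation.
Attack-based oracles do not satisfy \eqref{eq:oracle}.
If $\lrob(y)\ge\rho$ or $\uconf(y)<\kappa$, then $B(y,\Delta)$ contains no counterexample.
The next definition abstracts this ability.

\begin{definition}[Oracle complexity]
A \emph{certifier} knows $\D$ and chooses points $y$, possibly at random and adaptively.
For each, it learns $A\cap B(y,\Delta)$, where $A$ is an unknown set.
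It must accept with probability at least $1-\delta$ if $A=\emptyset$, and with probability at most $\delta$ if $\D(A)\ge\eps$.
The least worst-case number of calls of a certifier is $Q(\eps,\Delta,\delta)$.
\end{definition}

Our certifiers only use whether $A\cap B(y,\Delta)$ is empty.

\subsection{Samplers and Separated Sets}

\begin{definition}[Sampler]
Let $\psi:[0,1]\to[0,1]$ be continuous, increasing and concave, with $\psi(0)=0$.
A distribution $\nu$ is a \emph{$\psi$-sampler} for $\D$ if $\nu(A^\Delta)\ge\psi(\D(A))$ for every $A$.
\end{definition}

By inner regularity, it is enough to check compact sets $A$.

\begin{definition}[Hitting and separation numbers]
The \emph{hitting number} is
\[
H(\eps,\Delta)=\inf_\nu\ \sup_{A:\D(A)\ge\eps}\frac1{\nu(A^\Delta)},
\]
where $\nu$ ranges over distributions.
The \emph{separation number} $N(\eps,r)\ge1$ is the largest number of $r$-separated sets that each have probability at least $\eps$.
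\end{definition}

A $\psi$-sampler gives $H(\eps,\Delta)\le1/\psi(\eps)$.

\begin{lemma}\label{lem:basic}
Let $A$ be a random set with $\D(A)\ge\eps$ almost surely and $\Pr(y\in A^\Delta)\le1/h$ for every $y$.
Then $H\ge h$ and $Q\ge(1-2\delta)h$.
Moreover, $N(\eps,2\Delta)\le H(\eps,\Delta)$ and
\begin{equation}\label{eq:sandwich}
(1-2\delta)\,N(\eps,2\Delta)\ \le\ Q(\eps,\Delta,\delta)\ \le\ H(\eps,\Delta)\ln\tfrac1\delta+1.
\end{equation}
\end{lemma}
\begin{proof}
Every $\nu$ has $\E\,\nu(A^\Delta)\le1/h$, so $H\ge h$.
Run a certifier with $q$ calls on $\emptyset$ and on $A$, using the same coins.
The runs agree unless a query of the first run lies in $A^\Delta$, which has probability at most $q/h$.
Hence $1-\delta-q/h\le\delta$.
A uniformly random member of a $2\Delta$-separated family gives $h=N(\eps,2\Delta)$.

Conversely, suppose that $\nu(A^\Delta)\ge1/h$ whenever $\D(A)\ge\eps$.
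Query $\lceil h\ln(1/\delta)\rceil$ iid points from $\nu$ and accept if all balls are clear.
This is a certifier. Now let $h$ decrease to $H$.
\end{proof}

To treat all pairs $(\rho,\kappa)$ together, we use the $\eps$-net theorem for quadrants, which have VC dimension two.

\begin{theorem}[\citealp{haussler,blumer}]\label{thm:net}
There is $s(\eta,\delta)=O(\frac1\eta\ln\frac1{\eta\delta})$ with the following property.
For any distribution on the plane, with probability at least $1-\delta$, an iid sample of size at least $s(\eta,\delta)$ meets every set $\{(\rho',\kappa'):\rho'<\rho,\ \kappa'\ge\kappa\}$, $\rho\le\infty$, of probability at least $\eta$.
\end{theorem}

\section{PAG Robustness from Neighborhoods}\label{sec:upper}

This section constructs samplers with $\psi(\eps)$ much larger than $\eps$, and then turns them into PAG certificates.

\subsection{Log-Concave Distributions}

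A distribution is \emph{log-concave} if $\D(\alpha A+(1-\alpha)B)\ge\D(A)^\alpha\D(B)^{1-\alpha}$ for all compact $A,B$ and $0<\alpha<1$.
This holds whenever $\D$ has a log-concave density \citep{prekopa}.
For such distributions it is enough to push each sample away from the center.

\begin{theorem}[Log-concave sampler]\label{thm:logconcave}
Let $\D$ be log-concave, let $B=B(x_0,R)$ be a ball of positive probability in any norm, with $R>0$, and put $\alpha=R/(R+\Delta)$.
The law $\nu$ of $Y=x_0+(1+\Delta/R)(X-x_0)$ satisfies
\[
\nu(A^\Delta)\ge\D(B)^{1-\alpha}\,\D(A)^\alpha\quad\text{for every }A.
\]
In particular, $H(\eps,\Delta)\le2\eps^{-\alpha}$ if $\D(B)\ge\frac12$.
\end{theorem}
\begin{proof}
Translate so that $x_0=0$, and note that $Y=X/\alpha$.
If $X\in\alpha A+(1-\alpha)B$, then $Y\in A+\frac{1-\alpha}\alpha B=A^\Delta$.
Log-concavity bounds the probability of the first event.
\end{proof}

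\subsection{Product Distributions}

For independent coordinates in $\ell_\infty$, we can find the best sampler exactly, with no convexity assumption.
Let $\D=\mu_1\otimes\dots\otimes\mu_m$. For $0<\alpha\le1$ define
\begin{equation}\label{eq:Z}
Z_i(\alpha)=\sup\sum_j\mu_i(I_j)^\alpha,
\end{equation}
where the supremum is over finite $2\Delta$-separated families of compact intervals of positive mass.
Then $Z_i$ is non-increasing and $Z_i(1)=1$.

\begin{theorem}[Sampling equals packing]\label{thm:product}
Use the $\ell_\infty$ norm, and suppose that $Z=\prod_iZ_i(\alpha)$ is finite.
There is a product distribution $\nu$ with
\[
\nu(A^\Delta)\ge\frac{\D(A)^\alpha}{Z}\quad\text{for every }A\subseteq\R^m.
\]
No distribution, product or not, satisfies this with a constant smaller than $Z$.
\end{theorem}

The proof rests on two lemmas. The first solves the problem on the line.

\begin{lemma}\label{lem:line}
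Let $\mu$ be a distribution on $\R$ and let $\psi$ be as in the definition of a sampler.
Let $Z_\psi$ be the supremum of $\sum_j\psi(\mu(I_j))$ over finite $2\Delta$-separated families of compact intervals.
If $Z_\psi<\infty$, there is a measure $\nu$ of total mass $Z_\psi$ with $\nu(A^\Delta)\ge\psi(\mu(A))$ for all compact $A$.
\end{lemma}
\begin{proof}
Let $G(t)$ be the same supremum over families contained in $(-\infty,t]$.
It is non-decreasing, with values in $[0,Z_\psi]$.
Let $\nu$ be the Lebesgue--Stieltjes measure of $y\mapsto G(y-\Delta)$.
For $t<a-2\Delta$, the interval $[a,b]$ can be appended to any family in $(-\infty,t]$.
So $G(b)\ge G(t)+\psi(\mu[a,b])$, and
\[
\nu[a-\Delta,b+\Delta]=G(b+)-G((a-2\Delta)-)\ge\psi(\mu[a,b]).
\]
The total mass is at most $Z_\psi$. Summing the display over a separated family shows that it is at least $Z_\psi$.

If $A$ is compact, then $A^\Delta$ has finitely many components $[a_j-\Delta,b_j+\Delta]$, and the intervals $[a_j,b_j]$ cover $A$.
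As $\psi$ is subadditive, $\nu(A^\Delta)\ge\sum_j\psi(\mu[a_j,b_j])\ge\psi(\mu(A))$.
\end{proof}

When $\mu$ has $q$ atoms, dynamic programming computes $G$ in $O(q^2)$ operations.
The second lemma passes to arbitrary sets in any dimension, with no loss.
We state it for the functions
\begin{equation}\label{eq:psi}
\psi_{\alpha,c}(t)=\frac{(t+c)^\alpha-c^\alpha}{(1+c)^\alpha-c^\alpha},\qquad 0<\alpha\le1,\quad c\ge0,
\end{equation}
because Gaussian noise will require $c>0$.

\begin{lemma}\label{lem:tensor}
Let $\psi=\psi_{\alpha,c}$.
Let $\nu_1,\dots,\nu_m$ be finite measures with $\nu_i(S^\Delta)\ge\psi(\mu_i(S))$ for all compact $S\subseteq\R$.
If $c>0$, assume that they are probability measures.
Then $\nu=\bigotimes_i\nu_i$ satisfies $\nu(A^\Delta)\ge\psi(\D(A))$ in $\ell_\infty$, for all compact $A\subseteq\R^m$.
\end{lemma}
\begin{proof}
We use induction on $m$.
For $x\in\R$, let $A_x\subseteq\R^{m-1}$ be the slice of $A$, and let $g(x)$ be its probability under $\mu_2\otimes\dots\otimes\mu_m$.
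The function $g$ is upper semicontinuous with compact support, so $S_t=\{g\ge t\}$ is compact for $t>0$. Put
\[
g^*(y)=\max_{|x-y|\le\Delta}g(x)=\int_0^1\mathbf 1_{S_t^\Delta}(y)\,dt.
\]
The slice of $A^\Delta$ at $y$ contains $(A_x)^\Delta$ whenever $|x-y|\le\Delta$.
The induction hypothesis thus gives $\nu(A^\Delta)\ge\int\psi(g^*)\,d\nu_1$.

Write $\|\varphi\|_\alpha=(\int\varphi^\alpha d\nu_1)^{1/\alpha}$.
For a function $\varphi$ and a number $t$, both with values in $[0,1]$,
\begin{equation}\label{eq:equiv}
\int\psi(\varphi)\,d\nu_1\ge\psi(t)\iff\|c+\varphi\|_\alpha\ge c+t.
\end{equation}
The assumption on $\nu_1$ therefore says that $\|c+\mathbf 1_{S^\Delta}\|_\alpha\ge c+\mu_1(S)$.
Since $\alpha\le1$, Minkowski's integral inequality holds in the reverse direction for non-negative functions. Hence
\[
\|c+g^*\|_\alpha\ge\int_0^1\|c+\mathbf 1_{S_t^\Delta}\|_\alpha\,dt\ge c+\int_0^1\mu_1(S_t)\,dt=c+\D(A).
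\]
A second use of \eqref{eq:equiv} completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Apply both lemmas with $\psi(t)=t^\alpha$, and divide the product measure by its mass $Z$.
Conversely, suppose that a distribution $\nu$ satisfies the inequality with constant $C$.
Choose a separated family $(I_{ij})_j$ in each coordinate $i$.
The boxes $P$ formed from these intervals are $2\Delta$-separated, so
\[
1\ge\sum_P\nu(P^\Delta)\ge\frac1C\sum_P\D(P)^\alpha=\frac1C\prod_i\sum_j\mu_i(I_{ij})^\alpha.
\]
Taking suprema gives $C\ge Z$.
\end{proof}

\subsection{Gaussian Noise}

\citet{blohm} combine Gaussian noise with $\ell_\infty$ oracles in their experiments.
Let $\tail(u)=\eps$.
A query drawn from $\mathcal N(0,\sigma^2I)$ itself detects the set $\{x_1\ge\sigma u\}$ with probability only $\tail(u-\Delta/\sigma)$.
A better sampler makes $\Delta$ count twice.

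\begin{theorem}[Gaussian sampler]\label{thm:gauss}
Fix $\sigma$ and $\Delta$, and let $\eps=\tail(u)$ be sufficiently small.
There are a distribution $\nu_1$ on $\R$ and a function $\psi$ of the form \eqref{eq:psi}, with
\[
\psi(\eps)\ge\tfrac15\,\tail(u-2\Delta/\sigma),
\]
such that $\nu_1^{\otimes m}$ is a $\psi$-sampler for $\mathcal N(0,\sigma^2I_m)$ in $\ell_\infty$, for every $m$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

\subsection{The Certificate}

Draw $Y_1,\dots,Y_n$ iid from a sampler, call the oracle at each, and set
\[
M(\kappa)=\min\{\lrob(Y_i):\uconf(Y_i)\ge\kappa\},\qquad\min\emptyset=\infty.
\]
This is the map of \citet{blohm}, applied to balls in place of points.

\begin{theorem}[PAG robustness from neighborhoods]\label{thm:pag}
Suppose that $\nu(A^\Delta)\ge\eta$ whenever $\D(A)\ge\eps$, and let $n\ge s(\eta,\delta)$.
For every classifier and every oracle satisfying \eqref{eq:oracle}, with probability at least $1-\delta$,
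\[
\Pr\big(\rob(X)<M(\kappa)\ \wedge\ \conf(X)\ge\kappa\big)<\eps\quad\text{for all }\kappa.
\]
On this event, $\Pr(\rob(X)<M(\kappa)\mid\conf(X)\ge\kappa)<\eps/p_{\min}$ whenever $\Pr(\conf(X)\ge\kappa)\ge p_{\min}$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:net} to the pairs $(\lrob(Y_i),\uconf(Y_i))$, and assume that its conclusion holds.
Let $\rho=M(\kappa)$.
By \eqref{eq:oracle}, every $y\in A_{\rho,\kappa}^\Delta$ has $\lrob(y)<\rho$ and $\uconf(y)\ge\kappa$.
If $\D(A_{\rho,\kappa})\ge\eps$, this quadrant has probability at least $\eta$ and so contains a sample.
That contradicts the definition of $M$.
\end{proof}

With $\eta$ of order $\eps^\alpha$, the whole map costs $O(\eps^{-\alpha}\ln\frac1{\eps\delta})$ calls.
The condition on $p_{\min}$ can be checked from forward passes alone, as in \citet{blohm}.

A sound certificate could still be useless if $M$ were too small.
The next result bounds the loss.
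Its hypothesis $\psi(t)\ge t$ holds in Theorem~\ref{thm:logconcave} when $\D(B)=1$, in Theorem~\ref{thm:product} when $Z=1$, and in Theorem~\ref{thm:gauss}.

\begin{proposition}[Precision]\label{prop:precision}
Let $\nu$ be a $\psi$-sampler with $\psi(t)\ge t$.
Let $\lrob=\rob-\Delta$ and $\uconf(y)=\sup_{B(y,\Delta)}\conf$. If
\[
\Pr\Big(\rob(X)<\rho+2\Delta\ \wedge\ \sup_{B(X,2\Delta)}\conf\ge\kappa\Big)\le\eps,
\]
then $M(\kappa)\ge\rho$ with probability at least $1-n\eps$.
\end{proposition}
\begin{proof}
We have $\D(A)\le\nu(A^\Delta)$ for all closed $A$.
By the theorem of \citet{strassen}, this condition yields a coupling of $X\sim\D$ and $Y\sim\nu$ with $\|X-Y\|\le\Delta$.
If $\lrob(Y)<\rho$ and $\uconf(Y)\ge\kappa$, then $X$ lies in the displayed event, by \eqref{eq:lip} and $B(Y,\Delta)\subseteq B(X,2\Delta)$.
Take a union bound over the $n$ samples.
\end{proof}

For the samplers above with $\alpha<1$, and for the Gaussian sampler, $n\eps\to0$ as $\eps\to0$.
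Real data are rarely log-concave or independent, but it is enough that the added noise is.

\begin{proposition}[Noisy data]\label{prop:noisy}
Let $X=X_0+W$, where $X_0$ is arbitrary and $W$ is independent noise.
Let $Y=X_0+V$, where $V$ is drawn independently from a $\psi$-sampler for $W$.
For a set $A$, put $p(x)=\Pr(x+W\in A)$.
\begin{enumerate}
\item[(a)] If $\Pr(p(X_0)\ge\eps)\ge\beta$, then $\Pr(Y\in A^\Delta)\ge\beta\,\psi(\eps)$.
\item[(b)] If $X_0$ is uniform on $K\le1/\eps$ points and $\Pr(X\in A)\ge\eps$, then $\Pr(Y\in A^\Delta)\ge\psi(K\eps)/K$.
\end{enumerate}
\end{proposition}
\begin{proof}
Conditioning on $X_0$ gives $\Pr(Y\in A^\Delta)\ge\E\,\psi(p(X_0))$, which proves (a).
In (b), the $K$ values of $p$ sum to at least $K\eps$.
Concavity gives $\psi(p)\ge\psi(K\eps)\min\{1,p/(K\eps)\}$, and these minima sum to at least one.
\end{proof}

\section{Oracle Lower-Bounds}\label{sec:lower}

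We now show that no adaptive strategy improves on these samplers.
By \eqref{eq:sandwich}, it is enough to find many separated sets.

\subsection{Arbitrary Distributions}

Up to a factor of about two in the radius, separated sets are the only obstruction to cheap certification.

\begin{theorem}[Characterization]\label{thm:general}
For every distribution, every norm and every $0<r<\Delta$,
\[
N(\eps,2\Delta)\le H(\eps,\Delta)\le28\,N(\eps,r).
\]
\end{theorem}
\begin{proof}
The first inequality is in Lemma~\ref{lem:basic}.
For the second, we begin with a measure $\D$ of total mass at least $\eps$ on a finite metric space, and show that
\begin{equation}\label{eq:finite}
H(\eps,\Delta)\le8N(\eps,\Delta)+4.
\end{equation}
By the minimax theorem, there is a random set $A$ with $\D(A)\ge\eps$ and $\Pr(y\in A^\Delta)\le1/H$ for all $y$.
Draw $k=\lfloor H/2\rfloor+1$ independent copies and put
\[
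A_i'=A_i\setminus\bigcup_{j\ne i}A_j^\Delta.
\]
These sets are $\Delta$-separated.
Given $A_i$, each of its points is removed with probability at most $(k-1)/H\le\frac12$.
The weight $w_i=\min\{\D(A_i'),\eps\}$ is at least $\eps\,\D(A_i')/\D(A_i)$, so $\E w_i\ge\eps/2$.
Fix an outcome with $\sum_iw_i\ge\eps H/4$.
Merge the sets greedily, closing a group as soon as its weight reaches $\eps$.
There are at most $N(\eps,\Delta)$ closed groups, each of weight below $2\eps$, and the remainder has weight below $\eps$.
This proves \eqref{eq:finite}.

In general, let $\zeta=(\Delta-r)/3$.
Cover all but $\eps/2$ of the mass by finitely many disjoint cells of diameter at most $\zeta$.
Move the mass of each cell to one of its points, and let $H'$ and $N'$ refer to this finite space.
If $\D(A)\ge\eps$, the representatives of the cells meeting $A$ have mass at least $\eps/2$ and lie within $\zeta$ of $A$. So
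\[
H(\eps,\Delta)\le H'(\eps/2,\Delta-\zeta)\le8N'(\eps/2,\Delta-\zeta)+4.
\]
Sets of representatives that are $(\Delta-\zeta)$-separated give $r$-separated unions of cells.
Merging them in pairs shows that $N'(\eps/2,\Delta-\zeta)\le2N(\eps,r)+1$.
Hence $H(\eps,\Delta)\le16N(\eps,r)+12\le28N(\eps,r)$.
\end{proof}

In particular, some assumption on $\D$ is needed to go below $1/\eps$.
If $\D$ is uniform on $\lfloor1/\eps\rfloor$ distant points, a larger ball is of no use.

\subsection{Exact Exponents}

For the distributions of Section~\ref{sec:upper}, the factor two in the radius disappears.

\begin{theorem}[Log-concave distributions]\label{thm:lowerlc}
For all $R$, $\Delta$ and $\eps$, there is a log-concave distribution on some $\R^m$, with at least half of its mass in an $\ell_\infty$-ball of radius $R$, such that
$N(\eps,2\Delta)\ge\frac18\eps^{-R/(R+\Delta)}$.
\end{theorem}
\begin{proof}
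Let $\alpha=R/(R+\Delta)$ and $m=\lfloor(2\eps)^{-\alpha}/2\rfloor$.
As $\max\{1,m\}\ge\eps^{-\alpha}/8$, it suffices to find $m$ separated sets when $m\ge1$.
Put $L=\ln(2m)$ and rescale so that $R=L/2$. Then $2\Delta=L/\alpha-L$.
Let the coordinates be independent standard exponentials.
The cube $[0,L]^m$ has probability at least $1-me^{-L}=\frac12$.
The orthants
\[
O_i=\{x: x_i>L/\alpha,\ x_j<L\text{ for all }j\ne i\}
\]
are $2\Delta$-separated, and each has probability greater than $\frac12(2m)^{-1/\alpha}\ge\eps$.
\end{proof}

For a distribution $\mu$ on $\R$, with $Z(\alpha)$ as in \eqref{eq:Z}, define the \emph{critical exponent}
\[
\alpha^*=\inf\{\alpha\in(0,1]:Z(\alpha)=1\}.
\]

\begin{theorem}[Dimension-free exponent]\label{thm:exponent}
Let $\D=\mu^{\otimes m}$ and use the $\ell_\infty$ norm.
\begin{enumerate}
\item[(a)] $H(\eps,\Delta)\le\eps^{-\alpha^*}$ for all $m$ and $\eps$.
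\item[(b)] For $0<\beta<\alpha^*$, there are $c,C>0$, independent of $m$ and $\eps$, such that $N(\eps,2\Delta)\ge c\,\eps^{-\beta}$ whenever $m\ge C\ln(1/\eps)$.
\item[(c)] If $\mu$ is uniform on $[-a,a]$ and $\theta=\Delta/a<1$, then
\[
\alpha^*=\frac{\ln2}{\ln\frac2{1-\theta}},\qquad\text{and}\qquad
\tfrac12\eps^{-\alpha^*}\le N(\eps,2\Delta)\le H(\eps,\Delta)\le\eps^{-\alpha^*}
\]
whenever $m\ge\log_2(1/\eps)$.
\end{enumerate}
\end{theorem}

The exponent in (c) is the dimension of the Cantor set obtained by repeatedly removing the middle fraction $\theta$.

\begin{proof}
Part (a) follows from Theorem~\ref{thm:product}.

For (b), choose at least two $2\Delta$-separated intervals with positive masses $p_j$ and $\sum_jp_j^\beta\ge1$.
Let $p_-$ and $p_+<1$ be the smallest and largest of these masses.
A word of length $k$ in these intervals defines a box, by constraining the first $k$ coordinates.
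Start from the empty word, and replace a word by all its one-letter extensions as long as its box has probability greater than $\eps/p_-$.
The final boxes have probabilities in $(\eps,\eps/p_-]$, so their words have length at most $\ln(1/\eps)/\ln(1/p_+)$.
No final word is a prefix of another, so the boxes are $2\Delta$-separated.
The sum of the $\beta$-th powers of the probabilities starts at one and never decreases.
There are therefore at least $(p_-/\eps)^\beta$ boxes.

For (c), let $\alpha$ be the stated value, so that $2^{1-\alpha}(1-\theta)^\alpha=1$.
A separated family of $k$ intervals of positive mass has total mass at most $1-(k-1)\theta\le(1-\theta)^{k-1}$.
By concavity and $k\le2^{k-1}$,
\[
\sum_j\mu(I_j)^\alpha\le k^{1-\alpha}(1-\theta)^{(k-1)\alpha}\le1.
\]
Thus $\alpha^*\le\alpha$.
Now run the construction of (b) with $\beta=\alpha$ and the half-lines $(-\infty,-\Delta)$ and $(\Delta,\infty)$.
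Both have mass $p=(1-\theta)/2$, and $p^\alpha=\frac12$.
This gives $N(\eps,2\Delta)\ge\frac12\eps^{-\alpha}$ for all $\eps$, and then (a) forces $\alpha^*=\alpha$.
\end{proof}

For discrete inputs, such as pixel values, we obtain the exponent in every dimension and for unequal marginals.
Here we also allow $\alpha=0$ in \eqref{eq:Z}.

\begin{theorem}[Discrete product distributions]\label{thm:discrete}
Let $\mu_1,\dots,\mu_m$ be finitely supported, with all atoms of mass at least $p$.
Use the $\ell_\infty$ norm and put $U=\min_{0\le\alpha\le1}\eps^{-\alpha}\prod_iZ_i(\alpha)$. Then
\[
\frac p6\,e^{-4\sqrt{\ln(1/p)\ln(1/\eps)}}\;U\ \le\ N(\eps,2\Delta)\ \le\ H(\eps,\Delta)\ \le\ U.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:discrete}.
\end{proof}

For fixed $p$, the two sides differ by a factor $\eps^{o(1)}$, uniformly in the dimension and the marginals.

\begin{theorem}[Gaussian noise]\label{thm:lowergauss}
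Let $\D=\mathcal N(0,\sigma^2I_m)$ and $\eps=\tail(u)$.
\begin{enumerate}
\item[(a)] In $\ell_\infty$, we have $N(\eps,2\Delta)\ge k$ for $m\ge k=\big\lfloor1/\big(4\tail(u-2\Delta/\sigma)\big)\big\rfloor$.
\item[(b)] In $\ell_2$, if $u>\Delta/\sigma$, then $\sup_mH(\eps,\Delta)=1/\tail(u-\Delta/\sigma)$, and $\sup_mQ$ is at least $1-2\delta$ times this value.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

So querying at Gaussian samples is optimal in $\ell_2$.
In $\ell_\infty$ it is worse than Theorem~\ref{thm:gauss} by a factor that tends to infinity as $\eps\to0$.

\subsection{From Sets to Networks}

The counterexamples of a classifier are not an arbitrary set.
The next result shows that this does not help.

\begin{proposition}\label{prop:networks}
In $\ell_\infty$, let $O_1,\dots,O_N$ be $2\Delta$-separated open boxes, possibly unbounded, of probability greater than $\eps$ and with all sides longer than $2\rho>0$.
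There are two-class ReLU networks $f_0,\dots,f_N$ such that $f_0$ is constant and every other $f_j$ has $\Pr(\rob(X)<\rho)\ge\eps$.
Any procedure that accepts $f_0$ with probability at least $1-\delta$, and every other $f_j$ with probability at most $\delta$, makes at least $(1-2\delta)N$ calls.
This holds even if a call at $y$ reveals the outputs of the network on all of $B(y,\rho+\Delta)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:networks}.
\end{proof}

The sets in Theorems~\ref{thm:lowerlc}, \ref{thm:exponent}(c) and \ref{thm:lowergauss}(a) are open orthants of probability greater than $\eps$.
These bounds therefore hold for robustness oracles of reach $\rho+\Delta$, for every $\rho>0$ and $\kappa=\frac12$.
Theorem~\ref{thm:exponent}(b) transfers for all sufficiently small $\rho$, after slightly enlarging its finitely many intervals.

\section{Numerical Examples}\label{sec:numbers}

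We report evaluations of the bounds, not experiments on networks.
Table~\ref{tab:numbers} lists the number of calls, $\lceil\ln(1/\delta)/\psi(\eps)\rceil$, for one pair $(\rho,\kappa)$.
The Gaussian row uses Theorem~\ref{thm:product} with the estimate $Z_i(0.55)\le1+2.3\cdot10^{-5}$ from Appendix~\ref{app:gauss}.

\begin{table}[ht]
\centering
\caption{Calls that certify $\eps=10^{-9}$ with $\delta=0.01$, to two digits.}
\label{tab:numbers}
\medskip
\begin{tabular}{lllr}
\toprule
Distribution & Radius & $\psi(t)$ & Calls\\
\midrule
any & single points & $t$ & $4.6\cdot10^9$\\
log-concave, any norm & $\Delta=R$ & $t^{1/2}/2$ & $2.9\cdot10^5$\\
uniform on $[-a,a]^m$, $\ell_\infty$ & $\Delta=a/4$ & $t^{0.707}$ & $1.1\cdot10^7$\\
 & $\Delta=a/2$ & $t^{1/2}$ & $1.5\cdot10^5$\\
 & $\Delta=3a/4$ & $t^{1/3}$ & $4.6\cdot10^3$\\
Gaussian, $m\le3072$, $\ell_\infty$ & $\Delta=\sigma$ & $t^{0.55}/1.08$ & $4.4\cdot10^5$\\
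\bottomrule
\end{tabular}
\end{table}

These gains have three limits.
They are large only if $\Delta$ is comparable to the spread of the distribution or of the noise.
We count calls, and a call of reach $\rho+\Delta$ can be slower than one of reach $\rho$.
Finally, for noise around $K$ data points, the saving in Proposition~\ref{prop:noisy}(b) begins below $\eps=1/K$.
The experiments of \citet{blohm} stop at about this level.

\section{Conclusion}\label{sec:conclusion}

A local verifier that clears balls can certify a global failure probability $\eps$ with polynomially fewer than $1/\eps$ calls, for every classifier and in every dimension.
We found the optimal rate over log-concave distributions, for product distributions and for Gaussian noise.
For arbitrary distributions, we showed that separated sets govern the cost.

Two questions remain open.
The first is whether the lower bound on atoms can be removed from the near-equality $H=\eps^{-o(1)}N(\eps,2\Delta)$ of Theorem~\ref{thm:discrete}.
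The second is which other generative models admit an efficient near-optimal sampler, since the one in Theorem~\ref{thm:general} is not explicit.

\section*{Impact Statement}

The certificates in this paper refer to a specified input distribution and require a sound verifier.
A very small certified probability says little about deployment if that distribution is wrong.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Gaussian Noise}\label{app:gauss}

Rescale so that $\sigma=1$. Let $\gamma$ be the standard Gaussian distribution on $\R$, and put
\[
w=2\Delta,\qquad T(v)=\frac{\tail(v-w)}{\tail(v)},\qquad\lambda(v)=-\ln\tail(v).
\]

\begin{lemma}\label{lem:ratio}
The function $T$ exceeds one and increases to infinity, with $\ln T(v)=O(v)$ as $v\to\infty$.
Moreover, $\ln T$ is a concave function of $\lambda$.
\end{lemma}
\begin{proof}
Let $\xi\sim\gamma$ and $h(v)=\lambda'(v)=\E[\xi\mid\xi>v]$.
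Then $h'=h(h-v)=1-\operatorname{Var}(\xi\mid\xi>v)$ lies in $(0,1)$.
So $h$ is increasing, and $(\ln h)''=h'-1<0$.
It follows that
\[
\frac{d\ln T}{d\lambda}=1-\frac{h(v-w)}{h(v)}
\]
is positive and decreasing.
The growth claims follow from $T(v)\sim e^{wv-w^2/2}$.
\end{proof}

\begin{lemma}\label{lem:charge}
Let $\psi$ have the form \eqref{eq:psi}.
Let $I_0,\dots,I_k$ be $w$-separated compact intervals at distances $v_0\le v_1\le\dots\le v_k$ from the origin.
Then $v_j>w/2$ for $j\ge1$, and
\[
\sum_{j=0}^k\psi(\gamma(I_j))\le1+\sum_{j=1}^k\Big[\psi\big(\tail(v_j)\big)-\psi'(1)\,\tail(v_j-w)\Big].
\]
\end{lemma}
\begin{proof}
Separation gives $2v_j\ge v_0+v_j>w$.
For $j\ge1$, the side of $I_j$ facing the origin also faces $I_0$.
On that side, $I_j$ borders an open gap of length $w$ and mass $g_j=\tail(v_j-w)-\tail(v_j)$.
These gaps and the intervals are pairwise disjoint. By concavity and $\psi(1)=1$,
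\[
\psi(\gamma(I_0))\le1-\psi'(1)\big(1-\gamma(I_0)\big)\le1-\psi'(1)\sum_{j\ge1}\big(\gamma(I_j)+g_j\big).
\]
The function $\psi(t)-\psi'(1)t$ is non-decreasing on $[0,1]$, and $\gamma(I_j)\le\tail(v_j)$.
Adding the terms $\psi(\gamma(I_j))$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Define $\alpha$ by $\eps^{\alpha-1}=T(u)/4$, that is, $\eps^\alpha=\tail(u-w)/4$.
By Lemma~\ref{lem:ratio}, $\alpha$ tends to one from below as $\eps\to0$.
Take $\psi=\psi_{\alpha,\eps}$.
The denominator in \eqref{eq:psi} is at most one, so for small $\eps$,
\[
\psi(\eps)\ge(2^\alpha-1)\eps^\alpha\ge\tfrac15\tail(u-w).
\]
By Lemmas~\ref{lem:line} and \ref{lem:tensor}, it remains to show that $Z_\psi=1$.
A single long interval gives $Z_\psi\ge1$.
For the reverse inequality, we show that every bracket in Lemma~\ref{lem:charge} is non-positive.
With $x=\tail(v)$ and $a_\eps=\alpha(1+\eps)^{\alpha-1}$, this is the statement
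\begin{equation}\label{eq:goal}
(x+\eps)^\alpha-\eps^\alpha\le a_\eps\,T(v)\,x\qquad\text{for all }v\ge w/2.
\end{equation}
The left-hand side is at most $\min\{x^\alpha,\eps^{\alpha-1}x\}$, and $a_\eps\to1$.
Fix $v_*\ge w/2$ with $T(v_*)\ge8$, and take $\eps$ so small that $u>v_*$ and $a_\eps\ge\frac14$.
\begin{itemize}
\item On $[w/2,v_*]$, we have $x^{\alpha-1}\to1$ uniformly, while $T(v)\ge T(w/2)>1$. So \eqref{eq:goal} holds for small $\eps$.
\item On $[v_*,u]$, it suffices to show that $\ln T(v)\ge(1-\alpha)\lambda(v)+\ln4$. This holds at $v_*$ for small $\eps$, and with equality at $u$. The concavity in Lemma~\ref{lem:ratio} gives it in between.
\item For $v\ge u$, we have $\eps^{\alpha-1}x=T(u)x/4\le a_\eps T(v)x$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowergauss}]
(a) Let $\tail(u')=2\eps$.
As $u'<u$, we have $\tail(u'-w)=2\eps T(u')\le2\tail(u-w)$, so $k\,\tail(u'-w)\le\frac12$.
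For $i\le k$, the orthants
\[
O_i=\{x:x_i>u',\ x_j<u'-w\text{ for all }j\le k,\ j\ne i\}
\]
are $w$-separated.
Each has probability at least $2\eps\,(1-(k-1)\tail(u'-w))>\eps$.

(b) The Gaussian isoperimetric inequality \citep{borell75,sudakov} states that $\D(A)\ge\tail(u)$ implies $\D(A^\Delta)\ge\tail(u-\Delta)$.
This gives the upper bound on $H$.
For the lower bounds, fix $0<\zeta<u-\Delta$, draw a uniform unit vector $e$, and let
\[
A=\{x:\|x\|_2\le(1+\zeta)\sqrt m,\ \langle x,e\rangle\ge u-\zeta\}.
\]
Its probability does not depend on $e$, and tends to $\tail(u-\zeta)>\eps$ as $m\to\infty$.
A point $y\in A^\Delta$ has $\|y\|_2\le(1+\zeta)\sqrt m+\Delta$ and $\langle y,e\rangle\ge u-\zeta-\Delta>0$. Hence
\[
\sup_y\Pr(y\in A^\Delta)\le\Pr\Big(e_1\ge\frac{u-\zeta-\Delta}{(1+\zeta)\sqrt m+\Delta}\Big)\longrightarrow\tail\Big(\frac{u-\zeta-\Delta}{1+\zeta}\Big).
\]
Apply Lemma~\ref{lem:basic} and let $\zeta\to0$.
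\end{proof}

\paragraph{The estimate in Table~\ref{tab:numbers}.}
Apply Lemma~\ref{lem:charge} with $w=2$ and $\psi(t)=t^\alpha$, $\alpha=0.55$.
The bracket is non-positive exactly when $\ln T(v)\ge(1-\alpha)\lambda(v)-\ln\alpha$.
This holds at $v=1$ and $v=6$, since
\[
\tail(1)^\alpha<0.37<0.46<\alpha\tail(-1),\qquad
\tail(6)^\alpha<1.12\cdot10^{-5}<1.7\cdot10^{-5}<\alpha\tail(4).
\]
By Lemma~\ref{lem:ratio}, it holds on $[1,6]$.
On each side of the origin, the remaining distances exceed $6$ and are more than $2$ apart. Thus
\[
Z_i(\alpha)\le1+2\sum_{j\ge0}\tail(6+2j)^\alpha\le1+2.3\cdot10^{-5},
\]
and the product over at most $3072$ coordinates is below $1.08$.

\subsection{Discrete Product Distributions}\label{app:discrete}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
The bound $H\le U$ is Theorem~\ref{thm:product}, together with continuity at $\alpha=0$.
For the lower bound, write $\lambda=\ln(1/\eps)$ and $b=\ln(1/p)$.
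Let $\alpha$ minimize
\[
F(\alpha)=\alpha\lambda+\sum_i\ln Z_i(\alpha)
\]
on $[0,1]$, so that $U=e^{F(\alpha)}$.
Each $Z_i$ is a maximum over finitely many vectors of masses $(p_j)$.
Call a family in coordinate $i$ \emph{active} if it attains this maximum at $\alpha$.
For an active family, select its $j$-th interval with probability $p_j^\alpha/Z_i(\alpha)$, and let $\ell_i=-\ln p_j\in[0,b]$.
The derivative of $\ln\sum_jp_j^\alpha$ is then $-\E\ell_i$.
So the right derivative of $F$ is $\lambda-\sum_i\min\E\ell_i$ and its left derivative is $\lambda-\sum_i\max\E\ell_i$, with extrema taken over active families.

We claim that active families can be chosen so that $L=\sum_i\ell_i$ satisfies
\begin{equation}\label{eq:mean}
\E L\le\lambda\qquad\text{and}\qquad\alpha\,\E L\ge\alpha\lambda-b.
\end{equation}
If $\alpha<1$, the right derivative is non-negative, so some choice has $\E L\le\lambda$.
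If $\alpha=1$, a single interval of full mass is active in every coordinate, and this choice has $\E L=0$.
This settles the claim for $\alpha=0$.
If $\alpha>0$, the left derivative is non-positive, so some choice has $\E L\ge\lambda$.
Pass from one choice to the other, one coordinate at a time.
Each step changes $\E L$ by at most $b$, so at some stage $\lambda-b\le\E L\le\lambda$.
This proves \eqref{eq:mean}.

Select the intervals independently.
The possible boxes are $2\Delta$-separated.
A box has $\D$-probability $e^{-L}$ and is selected with probability $e^{-\alpha L}/\prod_iZ_i(\alpha)$.
Also $\operatorname{Var}L\le\sum_i\E\ell_i^2\le b\lambda$.
Put $\tau=2\sqrt{b\lambda}$.
By Chebyshev's inequality, $|L-\E L|\le\tau$ with probability at least $\frac34$.
By \eqref{eq:mean}, each box with this property is selected with probability at most $e^{b+\tau}/U$ and has $\D$-probability at least $\eps e^{-\tau}$.
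There are therefore at least $\frac34pe^{-\tau}U$ of them.

Merge these boxes in groups of $\lceil e^\tau\rceil\le2e^\tau$.
The groups are $2\Delta$-separated and have probability at least $\eps$.
Since $N\ge1$ and $\max\{1,\lfloor x\rfloor\}\ge x/2$, we obtain $N(\eps,2\Delta)\ge\frac3{16}pe^{-2\tau}U$.
\end{proof}

\subsection{From Sets to Networks}\label{app:networks}

\begin{proof}[Proof of Proposition~\ref{prop:networks}]
Every point of $O_j$ lies in an open ball of radius $\rho$ whose closure is contained in $O_j$.
By inner regularity, finitely many such balls, with a set of centers $C_j$, cover probability at least $\eps$.
Choose $0<\zeta<\rho$ so small that, for all $j$ and $z\in C_j$, the balls $B(z,\zeta)$ are pairwise disjoint and $B(z,\rho+\zeta)\subseteq O_j$.
Define the logits
\[
f_0(x)=\big(\zeta/2,\ 0\big),\qquad
f_j(x)=\Big(\zeta/2,\ \sum_{z\in C_j}\max\{0,\zeta-\|x-z\|_\infty\}\Big).
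\]
These functions are computed by ReLU networks.

Let $\|x-z\|_\infty<\rho$ for some $z\in C_j$.
If $f_j$ assigns the first class to $x$, then $z$ has the other class.
If it assigns the second class, then $x$ is within $\zeta/2$ of a center $z'$.
The boundary of $B(z',\zeta)$ has the first class and contains a point within $\zeta$ of $x$.
In both cases $\rob(x)<\rho$, so $\Pr(\rob(X)<\rho)\ge\eps$.

If $f_j$ and $f_0$ differ on $B(y,\rho+\Delta)$, then $y$ is within $\rho+\zeta+\Delta$ of a point of $C_j$, and so $y\in O_j^\Delta$.
The sets $O_j^\Delta$ are disjoint.
The coupling argument of Lemma~\ref{lem:basic}, applied to $f_0$ and a uniformly random $f_j$, gives the bound $(1-2\delta)N$.
\end{proof}

\end{document}
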